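\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Exact polynomial-size embedding of deep saturated recurrent networks\\
into one-layer tanh networks over finite input sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time recurrent neural networks (RNNs) $\dot x=\tanh(Ax+Bu)$, $y=Cx$, without leak, whose inputs take finitely many values. We show that in this setting depth and multiplicative gates reduce the size of a realization at most polynomially. Consider a differential equation whose right-hand side is computed by a circuit of arbitrary depth with $N$ linear, tanh, sine, softplus and product nodes, where the outputs and the factors of each product are bounded by construction. We build a one-layer RNN with $O(N^{\kappa})$ neurons and real weights which reproduces its state exactly, for all initial states, inputs and times. The exponent $\kappa$ is absolute, but large. As an application, deciding equivalence of RNNs is polynomial-time equivalent to deciding equivalence of arbitrary rational systems that are regular at their initial states. Here the inputs are one-hot, and an RNN is given by rational recurrent and output weights, initial output and initial activations. For the same encoding, computing the transcendence degree of the observation algebra is NP-hard. We also show that the minimal sizes of tanh, sine and deep realizations of an input-output map are polynomially related.
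\end{abstract}

\section{Introduction}

Recurrent models in machine learning often have deep vector fields, multiplicative gates or softmax units \cite{Chen}. Systems theory has mostly dealt with a much simpler model, the recurrent neural network (RNN) $\dot x=\tanh(Ax+Bu)$, $y=Cx$, which has one layer and no products. Realization theory makes it possible to compare such models, since it asks which input-output maps each of them produces exactly, and at what size.

Defourneau and Petreczky \cite{DP} proposed to develop the realization theory of RNNs over a finite input set by embedding them into rational systems. A main motivation was algorithmic: for rational systems, equivalence and minimality can be studied by computer algebra. Their program leads to the following questions.
\begin{enumerate}
\item Does the embedding discard useful structure? In particular, is equivalence easier to decide for RNNs than for general rational systems?
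\item Is the number of neurons a robust measure of the complexity of an input-output map, or can depth, gates or another activation function make a realization exponentially smaller?
\item Can the transcendence degree, which replaces the Hankel rank in \cite{DP}, be computed efficiently from the weights?
\end{enumerate}

Known results suggest that one-layer networks are very special. If all inputs in $\R^m$ are allowed, and the rows of $B$ are non-zero and distinct up to sign, then equivalent observable RNNs differ only by a signed permutation of the neurons \cite{AS}. For feedforward tanh networks, the function generically determines the architecture, including the depth \cite{Fef,VB}, and removing one layer can cost exponentially many neurons even for approximation \cite{ES}.

We show that RNNs over a finite input set behave differently. We work in continuous time and without a leak term, as in \cite{DP}.
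\begin{itemize}
\item Every deep recurrent network with saturated outputs and gates (Definition~\ref{def:deep}) is simulated exactly by a one-layer tanh RNN of polynomial size (Theorem~\ref{thm:main}). The exponent does not depend on the depth.
\item Equivalence of rational systems and equivalence of RNNs reduce to each other in polynomial time, when an RNN is encoded by the rational coefficients of its polynomial embedding (Theorem~\ref{thm:equiv}).
\item The minimal sizes of tanh, sine and deep realizations are polynomially related (Theorem~\ref{thm:min}). In the encoding above, the transcendence degree is NP-hard to compute (Theorem~\ref{thm:rank}).
\end{itemize}

The closest earlier works go in the opposite direction. Moreau, Louies, Vandewalle and Brenig \cite{MLVB} embed RNNs into Lotka--Volterra systems. The papers \cite{DP,GDHP} embed RNNs and LSTM-type equations into rational or polynomial systems, and derive necessary conditions for realizability and sufficient conditions for minimality. In our direction, RNNs approximate smooth systems on bounded time intervals \cite{FN}, but approximation does not preserve equivalence. Exact neural representations of polynomial dynamics are available if product units are allowed \cite{TR}. Our task is to remove these units. The proofs use three classical ideas: taking monomials as new variables \cite{Brenig}, writing the derivatives of a circuit as sums over paths \cite{Bauer}, and polarization. The main new ingredient is Lemma~\ref{lem:products}, which removes all products at polynomial cost.

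Section~\ref{sec:def} defines the system classes. Section~\ref{sec:embed} states the embedding theorem and the lemmas behind it. Section~\ref{sec:equiv} applies it to equivalence, and Section~\ref{sec:min} to minimality. The proofs are in the appendix.

\section{Basic definitions}\label{sec:def}

\subsection{Preliminaries}

Scalar functions act on vectors entry by entry. We write $S(a)=1/(1+e^{-a})=\frac12+\frac12\tanh\frac a2$ for the logistic function and $\mathrm{sp}(a)=\log(1+e^a)$ for the softplus function. Families of functions are indexed lists, so they may contain repetitions.

\begin{Assumption}[Finite input set]
The input set $\U\subset\R^m$ is finite, with $K\geq1$ elements.
\end{Assumption}

Inputs are right-continuous piecewise-constant functions $u:[0,\infty)\to\U$ with finitely many switches on each bounded interval. An \emph{input-output map} $p$ assigns an output function $p(u)$ to each input. An initialized system \emph{realizes} $p$ if its output under $u$ is $p(u)$, for every $u$. For $\alpha\in\U$, the function $\mathbf 1_\alpha$ on $\U$ equals $1$ at $\alpha$ and $0$ elsewhere.

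\subsection{Recurrent neural networks}

\begin{Definition}[RNN]
An \emph{RNN} with $n\geq1$ neurons and activation function $\sigma$ is a system
\begin{equation}\label{eq:rnn}
\dot x=\sigma(Ax+Bu),\qquad x(0)=x_0\in\R^n,\qquad y=Cx,
\end{equation}
with real matrices $A=(a_{jl})$, $B$, $C$. Unless stated otherwise, $\sigma=\tanh$.
\end{Definition}

\begin{Definition}[Deep RNN]\label{def:deep}
A \emph{circuit} is a finite list of functions of $(z,u)\in\R^d\times\U$, called \emph{nodes}. It begins with $z_1,\dots,z_d$. Every further node has one of the following forms, where $v,v'$ are earlier nodes:
\begin{itemize}
\item[(N1)] a real constant or a coordinate of $u$;
\item[(N2)] $v+v'$, or $cv$ with $c\in\R$;
\item[(N3)] $\tanh v$, $\sin v$ or $\cos v$;
\item[(N4)] $\mathrm{sp}(v)$;
\item[(N5)] $vv'$, where $v$ and $v'$ are saturated.
\end{itemize}
The \emph{saturated} nodes are those of types (N1), (N3), (N5), and those of type (N2) whose arguments are saturated. A \emph{deep RNN of size $N$} is a system
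\begin{equation}\label{eq:deep}
\dot z=F(z,u),\qquad z(0)=z_0,\qquad y=Cz,
\end{equation}
where the components of $F$ are saturated nodes of a circuit with $N$ nodes.
\end{Definition}

The vector fields $F_\alpha=F(\cdot,\alpha)$ are analytic and bounded, so the solutions of \eqref{eq:deep} exist for all times. Some restriction of this kind is needed for a comparison with \eqref{eq:rnn}, whose outputs have bounded derivatives.

\begin{Example}
The definition covers multilayer vector fields of any depth with softplus, tanh or logistic hidden layers and skip connections, provided that the last non-linear layer is saturated. It covers gates $S(v)\tanh v'$, and all arithmetic circuits in the variables $\tanh z_i$. It also covers softmax units, because
\[
\log(e^{v}+e^{v'})=v'+\mathrm{sp}(v-v'),\qquad
\frac{e^{v_i}}{\sum_je^{v_j}}=S\Big(v_i-\log\sum_{j\neq i}e^{v_j}\Big).
\]
Thus Kuramoto networks, and replicator equations in logarithmic coordinates, are deep RNNs.
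\end{Example}

\subsection{Rational systems}

A \emph{rational system} is a system $\dot\xi=f_u(\xi)$, $\xi(0)=\xi_0$, $y=h(\xi)$, where the entries of $h$ and of the $f_\alpha$, $\alpha\in\U$, are quotients of polynomials. We always assume that no denominator vanishes at $\xi_0$. Two systems are \emph{equivalent} if, for some $\varepsilon>0$, their outputs agree on $[0,\varepsilon]$ for all inputs. The output of an RNN or a deep RNN is analytic in the lengths of the constant pieces of the input. For these systems, equivalence therefore means equality of the input-output maps.

For tanh, the embedding of \cite{DP} amounts to the following. The activations $\upsilon_\alpha=\tanh(Ax+B\alpha)$ of \eqref{eq:rnn} satisfy the polynomial equations
\begin{equation}\label{eq:poly}
\dot\upsilon_{\alpha,j}=(1-\upsilon_{\alpha,j}^2)\sum_la_{jl}\,\upsilon_{u,l},\qquad \dot y=C\upsilon_u .
\end{equation}

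\begin{Definition}[Rational data]\label{def:data}
The \emph{data} of an RNN are $A$, $C$, $Cx_0$ and the initial activations $\tanh(Ax_0+B\alpha)$, $\alpha\in\U$. The RNN \emph{has rational data} if all their entries are rational numbers.
\end{Definition}

The data are the coefficients and the initial state of \eqref{eq:poly}, so they determine the input-output map. In algorithmic statements an RNN is given by its rational data, written in binary.

\section{Embedding of deep recurrent networks into RNNs of polynomial size}\label{sec:embed}

The main result of the paper is the following.

\begin{Theorem}[Embedding deep RNNs into RNNs]\label{thm:main}
There are an absolute constant $\kappa$ and constants $c_K$ with the following property. Consider a deep RNN \eqref{eq:deep} of size $N$ over an input set with $K$ elements. Then there exist an integer $n\leq c_KN^\kappa$, real matrices $A,B,H$, and an analytic map $\iota:\R^d\to\R^n$, such that for every $z_0\in\R^d$ and every input $u$, the solution of
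\[
\dot x=\tanh(Ax+Bu),\qquad x(0)=\iota(z_0)
\]
satisfies $Hx(t)=z(t)$ for all $t\geq0$. In particular, the input-output map of \eqref{eq:deep} is realized by an RNN with $n$ neurons.
\end{Theorem}

The next example shows how a recurrent network can multiply.

\begin{Example}
The function $S(t)^2$ has double complex poles, so it is not a finite linear combination of functions $S(at+b)$. However,
\[
S(t)^2=S\big(2t-\log(1+2e^t)\big),\qquad \frac{d}{dt}\log(1+2e^t)=S(t+\log2).
\]
One neuron thus computes $S(t)^2$, provided that another one maintains the state $\log(1+2e^t)$.
\end{Example}

In general, the derivative of such an auxiliary state contains new products, which call for new states. We must make this process stop after polynomially many steps. The following notion describes the goal. We write $L_\alpha$ for the Lie derivative along $F_\alpha$. The \emph{rates} of a positive function $f$ on $\R^d$ are the functions $L_\alpha\log f$, $\alpha\in\U$.

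\begin{Definition}[Closed family]
A finite family $\cS$ of analytic functions $\R^d\to(0,1)$ is \emph{closed of order $r$} for \eqref{eq:deep} if the following functions are polynomials of degree at most $r$ in the members of $\cS$: the components of all $F_\alpha$, and the rates of $s$ and of $1-s$ for all $s\in\cS$.
\end{Definition}

\begin{Lemma}[Removing depth]\label{lem:depth}
A deep RNN of size $N$ has a closed family of order $4$ with $O((KN)^9)$ members.
\end{Lemma}

\begin{Lemma}[Removing products]\label{lem:products}
Fix $r\geq1$, and put $k=r+3$ and $M=(2k+4)(k+1)$. If there is a closed family of order $r$ with $n\geq1$ members, then there is a closed family of order $1$ with $O(n^{3k(M+3)})$ members.
\end{Lemma}

\begin{Lemma}[Building the RNN]\label{lem:rnn}
If there is a closed family of order $1$ with $n\geq1$ members, then the conclusion of Theorem~\ref{thm:main} holds with at most $c'_Kn+d$ neurons, where $c'_K$ depends only on $K$.
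\end{Lemma}

The three lemmas are proved in the appendix. Applied in turn, they give Theorem~\ref{thm:main} with $\kappa=9\cdot21\cdot147=27783$.

\begin{Remark}[Idea of Lemma~\ref{lem:products}]
The rates of a sum $P=T+R$ involve the product of $T/P$ with the rates of $T$. A single neuron yields the product $\rho\,T/P$, for a function $0<\rho<1$, if we add one of the sums $\rho T+R$ or $T/\rho+R$ to the network. We construct a family $\cQ$ of polynomial size such that, for \emph{each} $q\in\cQ$, the functions $\rho=1/(qq')$, $q'\in\cQ$, span all the rates that we need. Multiplication by $\rho$ turns a factor $q$ into $1/q'$, and division by $\rho$ turns $1/q$ into $q'$. Each new factor thus replaces the previous one, and factors never accumulate.
\end{Remark}

For the circuits used in our applications, the construction is also efficient in the bit model. A \emph{formula} is an expression built with $+$ and $\times$, in which intermediate results are not shared.

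\begin{Lemma}[Effective version]\label{lem:eff}
Fix $K$, and let $\U$ be the standard basis of $\R^K$. Suppose that $z_0=0$, that $C$ is rational, and that the components of $F$ are given by formulas in rational constants, coordinates of $u$, and the functions $\tanh z_i$ and $\cos z_i$. Then an RNN with rational data which is equivalent to \eqref{eq:deep} can be computed in polynomial time.
\end{Lemma}

\begin{Remark}[Scope]
We have not optimized $\kappa$, and the construction is not meant for numerical use. The simulation is exact from the initial states $\iota(z_0)$. We make no claim about perturbations of these states or of the weights.
\end{Remark}

\section{Application of the embedding theorem: deciding equivalence}\label{sec:equiv}

By \eqref{eq:poly}, every equivalence test for rational systems gives one for RNNs. The embedding theorem provides the converse. We encode a rational system with rational coefficients and initial state by listing the monomials of its numerators and denominators, with numbers in binary and exponents in unary.

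\begin{Theorem}[Equivalence of RNNs and of rational systems]\label{thm:equiv}
Fix $K\geq1$, and let $\U$ be the standard basis of $\R^K$. The following problems reduce to each other by polynomial-time many-one reductions.
\begin{enumerate}
\item[(i)] Decide whether two rational systems are equivalent.
\item[(ii)] Decide whether two RNNs with rational data are equivalent.
\item[(iii)] Decide whether an RNN with rational data realizes the zero map.
\end{enumerate}
\end{Theorem}

No boundedness or stability is assumed in (i). Up to a polynomial, an equivalence test designed for RNNs therefore cannot be faster than the best test for all rational systems. We know of no polynomial-time algorithm for (i), even for polynomial systems with $K=1$; see \cite{Clemente} for doubly exponential upper bounds.

\begin{Remark}[Encoding]
In the RNNs produced by the reduction, the entries of $B$ and $x_0$ are rational multiples of logarithms of rational numbers. Theorem~\ref{thm:equiv} concerns the encoding of Definition~\ref{def:data}. It does not cover the different problem in which $B$ and $x_0$ themselves must be rational.
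\end{Remark}

\section{Minimality and the Hankel-like rank of RNNs}\label{sec:min}

\subsection{Minimal size in different architectures}

For an input-output map $p$, let $n_\sigma(p)$ be the least number of neurons of a realization \eqref{eq:rnn} with activation function $\sigma$. Let $N(p)$ be the least size of a realization by a deep RNN. These numbers are infinite if no such realization exists.

\begin{Theorem}[Polynomial invariance of the minimal size]\label{thm:min}
There is a constant $c$, depending only on the finite set $\U$, such that every input-output map $p$ satisfies
\[
n_{\tanh}(p)\leq c\,N(p)^\kappa,\qquad n_{\sin}(p)\leq c\,n_{\tanh}(p)^2,\qquad N(p)\leq c\,n_{\sin}(p)^2 .
\]
\end{Theorem}

In particular, a superpolynomial lower bound for exact realization by one-layer tanh RNNs implies one for deep RNNs of unrestricted depth.

\subsection{Computing the Hankel-like rank}

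The \emph{observation algebra} $\mathcal A_{obs}(p)$ is generated by the components of $p$ and their iterated derivatives along the input values; see \cite{DP}. If $p(u)=y$ does not depend on $u$, it is the algebra generated by the components of $y,\dot y,\ddot y,\dots$ The minimality conditions of \cite{DP,GDHP} use its transcendence degree in place of the rank of the Hankel matrix. For a linear system, that rank is computable in polynomial time.

\begin{Theorem}[Hardness of the Hankel-like rank]\label{thm:rank}
Fix $K\geq1$, and let $\U$ be the standard basis of $\R^K$. Given an RNN with rational data and one output, it is NP-hard to compute $\mathrm{trdeg}\,\mathcal A_{obs}(p)$ for its input-output map $p$. This remains true if the value is known to be $1$ or $2$.
\end{Theorem}

\section{Conclusions}

Over a finite input set, one-layer tanh RNNs simulate deep saturated recurrent networks exactly, with polynomial overhead. As a consequence, their equivalence problem, in the encoding by rational data, is as hard as that of general rational systems. The least possible exponent in Theorem~\ref{thm:main} remains open. It also remains open which of the other activation functions considered in \cite{DP} admit such a theorem.

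\appendix
\section{Proofs}

\subsection{Removing depth}

We begin with a lemma on partitions of unity. It holds for the rates with respect to any given vector fields.

\begin{Lemma}\label{lem:part}
Let $v_1,\dots,v_l$, $l\geq2$, be positive analytic functions with $\sum_ic_iv_i=1$ for some constants $c_i>0$. Suppose that their rates are polynomials of degree at most $r$ in $v_1,\dots,v_l$. Then there is a family $\cS$ of at most $l^3$ analytic functions with values in $(0,1)$ such that each $v_i$ is affine in $\cS$, and the rates of $s$ and $1-s$, for $s\in\cS$, are polynomials of degree at most $r+1$ in $\cS$.
\end{Lemma}

\begin{proof}
For a non-empty interval $I\subset\{1,\dots,l\}$ put $V_I=\sum_{i\in I}c_iv_i$. Let $\cS$ consist of the functions $s=V_{I'}/V_I$, where $I'$ is a non-empty proper initial segment of $I$. Then $1-s=V_{I\setminus I'}/V_I$, and $I\setminus I'$ is an interval too. For $i\in I$, the function $c_iv_i/V_I$ is a difference of two elements of $\cS\cup\{0,1\}$. Taking $I=\{1,\dots,l\}$ shows that $v_i$ is affine in $\cS$. Hence
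\[
L_\alpha\log V_I=\sum_{i\in I}\frac{c_iv_i}{V_I}\,L_\alpha\log v_i
\]
has degree at most $r+1$ in $\cS$. The rates of $s$ and $1-s$ are differences of such functions.
\end{proof}

We first apply the lemma to $d/d\theta$ on $\R$. Put $X_\pm=2\pm\cos\theta$ and $Y_\pm=2\pm\sin\theta$. Then
\[
1=\frac{X_++X_-}{4}=\frac{Y_++Y_-}{4}=\frac{20+Y_+^3+Y_-^3}{12X_+X_-}=\frac{20+X_+^3+X_-^3}{12Y_+Y_-}.
\]
Splitting the numerators gives ten positive functions with sum $4$. Each is a constant times a product of integer powers of $X_\pm,Y_\pm$. The functions $\cos\theta$, $\sin\theta$, $1/X_\pm=X_\mp/(X_+X_-)$ and $1/Y_\pm$ are polynomials in these ten functions, and hence so are their ten logarithmic derivatives. Lemma~\ref{lem:part} gives a fixed finite family $\cS_{\rm trig}$ of functions $\R\to(0,1)$ with two properties. First, $\sin$ and $\cos$ are affine in $\cS_{\rm trig}$. Second, $(\log s)'$ and $(\log(1-s))'$ are polynomials in $\cS_{\rm trig}$ for each member $s$. All coefficients, and all values at $\theta=0$, are rational.

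\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Replace the circuit by $K$ copies, one for each value of $u$. This gives at most $KN$ nodes, which depend only on $z$. The components $F_{\alpha,i}$ of the $F_\alpha$ are saturated nodes. Write $[s]=2s-1$.

\emph{Step 1: a linear program for the differentials.}
We construct a family $\cS_0$ of functions with values in $(0,1)$, and a list $\Omega$ of differential $1$-forms. Whenever $s$ is added to $\cS_0$, so is $1-s$. The list begins with $dz_1,\dots,dz_d$. Each later entry is
\begin{equation}\label{eq:ops}
\omega+\omega',\qquad c\,\omega\quad(c\in\R),\qquad\text{or}\qquad s\,\omega\quad(s\in\cS_0),
\end{equation}
where $\omega,\omega'$ are earlier entries. We treat the nodes in order, add $O(1)$ functions and forms for each, and maintain the following properties.
\begin{itemize}
\item[(a)] $d\log s\in\Omega$ for every $s\in\cS_0$.
\item[(b)] $dv\in\Omega$ for every node $v$ treated so far.
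\item[(c)] Every saturated node treated so far equals $c[s]$, with $c>0$ and $s\in\cS_0$.
\end{itemize}
For a saturated node, (b) follows from (a) and (c), since $d(c[s])=2cs\,d\log s$.

We use the following \emph{mixing operation}. Given $s_0,s_1,s_2\in\cS_0$, add
\[
s=s_0s_1+(1-s_0)s_2,\qquad s'=\frac{s_0s_1}{s},\qquad s''=\frac{s_0(1-s_1)}{1-s}.
\]
We have $1-s'=(1-s_0)s_2/s$ and
\[
d\log s=s'\,d\log(s_0s_1)+(1-s')\,d\log\big((1-s_0)s_2\big).
\]
Thus $d\log s$, and then $d\log s'$ and $d\log(1-s')$, are obtained by $O(1)$ operations \eqref{eq:ops}. The same argument applies to $1-s=s_0(1-s_1)+(1-s_0)(1-s_2)$, $s''$ and $1-s''$. So (a) is preserved. Moreover $[s]=s_0[s_1]+(1-s_0)[s_2]$.

The nodes are now treated as follows.
\begin{itemize}
\item A constant $c$ equals $(1+|c|)[s]$ for a constant $s\in(0,1)$, which we add.
\item A non-zero multiple of $c[s]$ has the required form, because $-[s]=[1-s]$. The zero multiple is a constant.
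\item A sum $c_1[s_1]+c_2[s_2]$ equals $(c_1+c_2)[s]$, by mixing with the constant $s_0=c_1/(c_1+c_2)$.
\item A product $c_0[s_0]\,c_1[s_1]$ equals $c_0c_1[s]$, by mixing with $s_2=1-s_1$.
\item For an unsaturated node of type (N2), only (b) is needed, and it is immediate.
\item For $\mathrm{sp}(v)$, add $s=S(v)$. Then $d\log s=(1-s)dv$, $d\log(1-s)=-s\,dv$ and $d\,\mathrm{sp}(v)=s\,dv$.
\item For $\tanh v$, add $s=S(2v)$ in the same way. Then $\tanh v=[s]$.
\item For $\sin v$ or $\cos v$, add $s\circ v$ for all $s\in\cS_{\rm trig}$. The forms required by (a) are $dv$ times fixed polynomials in these functions. The node is affine in them, so the first three rules give (c).
\end{itemize}
At the end, $\cS_0$ and $\Omega$ have $O(KN)$ entries.

\emph{Step 2: sums over paths.}
Form an acyclic directed multigraph with two vertices, labelled $\omega$ and $-\omega$, for each entry of $\Omega$. By \eqref{eq:ops}, we can give each vertex other than the initial vertices $\pm dz_i$ at most two incoming edges, so that its label is the weighted sum of the labels of their tails. The weight $\gamma_e$ of an edge $e$ is a positive constant or a member of $\cS_0$. Write $e^-$ and $e^+$ for the tail and the head of $e$.

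Let $g(a,b)$ be the sum, over all paths from $a$ to $b$, of the product of the edge weights. In particular $g(a,a)=1$. If the edge $e$ lies on a path from $a$ to $b$, put
\[
\mu(a,e,b)=\frac{g(a,e^-)\,\gamma_e\,g(e^+,b)}{g(a,b)}.
\]
Let $\cV$ consist of these functions $\mu(a,e,b)$, and of the functions $g(a,b)$ and $g(a,b)s$, $s\in\cS_0$, for all pairs $a,b$ joined by a path. These are $O((KN)^3)$ positive functions, and they include $1$ and $\cS_0$.

By induction along the graph, the label of a vertex $b$ is $\sum_i\big(g(dz_i,b)-g(-dz_i,b)\big)dz_i$. Take for $b$ a vertex labelled $d\log s$, and evaluate this form on $F_\alpha$:
\[
L_\alpha\log s=\sum_i\big(g(dz_i,b)-g(-dz_i,b)\big)F_{\alpha,i}\qquad(s\in\cS_0).
\]
By (c), $F_{\alpha,i}$ is affine in $\cS_0$. So the members of $\cS_0$, and all edge weights, have rates of degree at most $2$ in $\cV$. Differentiating the path sum gives
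\[
L_\alpha\log g(a,b)=\sum_e\mu(a,e,b)\,L_\alpha\log\gamma_e ,
\]
which has degree at most $3$. Each member of $\cV$ is obtained from path sums, edge weights and members of $\cS_0$ by multiplication and division. Hence its rates have degree at most $3$ in $\cV$.

\emph{Step 3: a partition of unity.}
Call a function $f$ \emph{dominated} if, for some constant $c$, the function $c-f$ is a linear combination of $\cV$ with non-negative coefficients. Sums and positive multiples of dominated functions are dominated. If $g(a,b)$ is dominated, then so is $g(a,b)s$, since their difference $g(a,b)(1-s)$ lies in $\cV$. The recursion
\[
g(a,b)=\sum_{e^+=b}g(a,e^-)\gamma_e\qquad(b\neq a)
\]
now shows that all $g(a,b)$ and $g(a,b)s$ are dominated.

Next, number the vertices in a topological order, and let $e$ lie on a path from $a$ to $b$. Every path from $a$ to $b$ contains exactly one edge $e_1$ with $e_1^-\leq e^-<e_1^+$. So the functions $\mu(a,e_1,b)$ for these edges add up to $1$. One of them is $\mu(a,e,b)$, which is therefore dominated.

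Adding the identities that express domination of the members of $\cV$, and normalizing, gives $\sum_{v\in\cV}c_vv=1$ with all $c_v>0$. Apply Lemma~\ref{lem:part} with $r=3$. The $F_{\alpha,i}$ are affine in $\cV$, and hence in the resulting family. That family is closed of order $4$ and has $O((KN)^9)$ members.
\end{proof}

\subsection{Removing products}

\begin{proof}[Proof of Lemma~\ref{lem:products}]
Let $s_1,\dots,s_n$ be the given family, and let $\cR_j$ be the space of functions that are polynomials of degree at most $j$ in it. Let $\mathcal W$ be the family of all sums of at most $k$ of the $s_i$. Repeated summands and the empty sum are allowed. Put
\[
\mathcal E=\{w+i:\ w\in\mathcal W,\ 1\leq i\leq k\},\qquad
\mathcal L=\sum_{E\in\mathcal E}\frac1E\,\cR_{r+1},
\]
where $i$ is an integer. Since $1\in\mathcal E$, we have $\cR_{r+1}\subset\mathcal L$.

A \emph{term} is an element of the multiplicative group generated by the positive constants, the $s_i$, the $1-s_i$, and $\mathcal E$. We have $L_\alpha s_i=s_iL_\alpha\log s_i\in\cR_{r+1}$, so $L_\alpha E\in\cR_{r+1}$ for $E\in\mathcal E$. Hence the rates of every term lie in $\mathcal L$. So do the components of the $F_\alpha$.

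\emph{Step 1: the multipliers.}
Let $\cQ$ be the family of terms
\begin{equation}\label{eq:q}
q=E_1E_2\prod_{i=1}^{j}\frac{2k}{w+i},\qquad E_1,E_2\in\mathcal E,\quad w\in\mathcal W,\quad1\leq j\leq k.
\end{equation}
It has $O(n^{3k})$ members, and it contains the constant $2k$. We claim that
\begin{equation}\label{eq:key}
\mathcal L\subset\operatorname{span}\Big\{\frac1{qq'}:\ q'\in\cQ\Big\}\qquad\text{for every }q\in\cQ .
\end{equation}

The polarization identity
\[
j!\,s_{i_1}\cdots s_{i_j}=\sum_{J\subset\{1,\dots,j\}}(-1)^{j-|J|}\Big(\sum_{l\in J}s_{i_l}\Big)^{j}
\]
shows that the powers $w^j$, with $w\in\mathcal W$ and $0\leq j\leq k$, span $\cR_k$. So the products $(w+1)\cdots(w+j)$, $1\leq j\leq k$, also span $\cR_k$; the choice $w=0$ supplies the constants. Therefore the span of the functions $1/q'$ contains $f/(EE')$ for all $f\in\cR_k$ and $E,E'\in\mathcal E$.

On the other hand, partial fractions in the single variable $w$ write \eqref{eq:q} as $q=\sum_{i\leq j}c_iE_1E_2/(w+i)$, with constants $c_i$. For $f\in\cR_{r+1}$ and $E\in\mathcal E$ we get
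\[
q\,\frac fE=\sum_{i\leq j}c_i\,\frac{fE_1E_2}{E\,(w+i)},\qquad fE_1E_2\in\cR_{r+3}=\cR_k .
\]
Thus $q\mathcal L$ lies in the span of the $1/q'$. This proves \eqref{eq:key}.

\emph{Step 2: short sums.}
We claim that for $q,q'\in\cQ$, the function $qq'-1$ is a non-empty sum of at most $M$ terms. Write $qq'=f_1\cdots f_l$ with $l\leq2k+4$, where each factor is a term of the form $w+i$ or $2k/(w+i)$. If $w=s_{i_1}+\dots+s_{i_t}$, then
\[
(w+i)-1=(i-1)+\sum_{a=1}^ts_{i_a},\qquad
\frac{2k}{w+i}-1=\frac{2k-i-t}{w+i}+\sum_{a=1}^t\frac{1-s_{i_a}}{w+i}.
\]
Here $i-1\geq0$ and $2k-i-t\geq0$. After zero summands are omitted, each expression is a sum of at most $k+1$ terms, and the second sum is never empty. At least one factor is of the second form. The claim follows from
\[
f_1\cdots f_l-1=\sum_{a=1}^l(f_a-1)f_{a+1}\cdots f_l .
\]

For each pair $q,q'$, fix terms $T_1,\dots,T_{M'}$, with $M'\leq M$, such that $qq'-1=2k(T_1+\dots+T_{M'})$. Let $\cP$ be the family of all sums
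\[
P=\sum_{i\in I}T_i\,q_i^{\epsilon_i},\qquad\emptyset\neq I\subset\{1,\dots,M'\},\quad q_i\in\cQ,\quad\epsilon_i\in\{1,-1\},
\]
formed from any one of these lists. Then $|\cP|\leq|\cQ|^2(2|\cQ|+1)^M$. Since $2k\in\cQ$, the family $\cP$ contains every $qq'-1$. Let $\Gamma$ be the multiplicative group generated by $\cP$ and the terms. Its elements are positive analytic functions.

\emph{Step 3: the new family.}
We define a family $\cS^*$ such that $s\in\Gamma$ and $1-s\in\Gamma$ for each member $s$. This implies $0<s<1$. First, $\cS^*$ contains all functions $\rho=1/(qq')$, for which $1-\rho=\rho\,(qq'-1)\in\Gamma$.

Next, take a sum $P\in\cP$ with at least two summands, one of its summands $T=T_iq^{\epsilon}$, and any $q'\in\cQ$. Put $R=P-T\in\cP$ and $\rho=1/(qq')$. We include $T/P$, whose complement is $R/P$. We also include a function $s^*$, which depends on $\epsilon$.
\begin{itemize}
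\item If $\epsilon=1$, then $\rho T=T_i/q'$, so $\rho T+R\in\cP$. We take
\[
s^*=\frac{(1-\rho)T}{P},\qquad\text{so that}\qquad1-s^*=\frac{\rho T+R}{P},\qquad\rho\,\frac TP=\frac TP-s^* .
\]
\item If $\epsilon=-1$, then $T/\rho=T_iq'$, so $T/\rho+R\in\cP$. We take
\[
s^*=\frac{(1-\rho)R}{P},\qquad\text{so that}\qquad1-s^*=\frac{\rho\,(T/\rho+R)}{P},\qquad\rho\,\frac TP=s^*-1+\rho+\frac TP .
\]
\end{itemize}
In both cases $s^*,1-s^*\in\Gamma$, and $\rho T/P$ is affine in $\cS^*$. The family $\cS^*$ has $O(|\cQ|^{M+3})=O(n^{3k(M+3)})$ members.

It remains to check that $\cS^*$ is closed of order $1$. By \eqref{eq:key}, every element of $\mathcal L$ is affine in $\cS^*$. This covers the components of the $F_\alpha$ and the rates of all terms, including the members of $\cP$ with one summand. For any other $P\in\cP$,
\[
L_\alpha\log P=\sum_T\frac TP\,L_\alpha\log T,
\]
where $T$ runs over the summands. For $T=T_iq^\epsilon$, apply \eqref{eq:key} with this particular $q$. It writes $L_\alpha\log T\in\mathcal L$ as a linear combination of the functions $\rho=1/(qq')$, and each $\rho T/P$ is affine in $\cS^*$. Hence the rates of $P$ are affine in $\cS^*$. The same then holds for every element of $\Gamma$, in particular for $s$ and $1-s$ with $s\in\cS^*$.
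\end{proof}

\subsection{Building the RNN}

In \eqref{eq:rnn}, the input can only shift the argument of a neuron. The next lemma lets us use such shifts to switch a signal on and off. Let $(\Delta f)(a)=f(a+\log2)-f(a)$.

\begin{Lemma}\label{lem:diff}
For every integer $\nu\geq0$, the identity function $s\mapsto s$ on $(0,1)$ is a finite linear combination, with rational coefficients, of the functions
\begin{equation}\label{eq:diff}
(\Delta^\nu S)\Big(\log\frac s{1-s}+\log w\Big),\qquad(\Delta^\nu S)(\log s+\log w),\qquad w\in\mathbb Q_{>0}.
\end{equation}
\end{Lemma}

\begin{proof}
Put $e_w(s)=s/(1-s+ws)$. Then $e_1(s)=s$, and
\[
S\Big(\log\frac s{1-s}+\log w\Big)=w\,e_w(s),\qquad S(\log s+\log w)=w\,e_{w+1}(s).
\]
This settles $\nu=0$, so let $\nu\geq1$. Let $\Lambda$ be a $\mathbb Q$-linear functional on the $\mathbb Q$-span of the $e_w$ which vanishes on the functions \eqref{eq:diff}. Put $\phi(w)=\Lambda(e_w)$. It suffices to prove that $\phi(1)=0$.

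For every $w\in\mathbb Q_{>0}$, the sequences
\begin{equation}\label{eq:seq}
j\mapsto2^j\phi(2^jw),\qquad j\mapsto2^j\phi(2^jw+1)\qquad(j\in\mathbb Z)
\end{equation}
have zero $\nu$-th differences. So they are polynomials in $j$ of degree less than $\nu$.

Consider complex sequences indexed by $w=1,2,\dots$, with the shift $(\tau v)(w)=v(w+1)$. For $j\geq0$ put $v_j(w)=2^{-j}\phi(2^{-j}w)$. Then $(\tau^{2^j}v_j)(w)=2^{-j}\phi(2^{-j}w+1)$. By \eqref{eq:seq}, both $v_j$ and $\tau^{2^j}v_j$ are polynomials in $j$ of degree less than $\nu$, with sequences as coefficients. Let $\mathcal M$ be the $\mathbb C[\tau]$-module generated by the $v_j$. By interpolation, $\mathcal M$ contains these coefficients and is generated by $v_0,\dots,v_{\nu-1}$.

Suppose that $\chi:\mathcal M\to\mathbb C$ is a non-zero linear map with $\chi\circ\tau=\lambda\chi$. Then $a(j)=\chi(v_j)$ is a non-zero polynomial, and $\lambda^{2^j}a(j)=b(j)$ for a polynomial $b$. The rational function $\psi=b/a$ satisfies $\psi(j+1)=\psi(j)^2$ for large $j$, and hence identically. Squaring doubles the degree of a rational function, while translation preserves it. So $\psi$ is the constant $0$ or $1$. Thus $\lambda=0$, or $\lambda$ is a root of unity whose order is a power of $2$.

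As a finitely generated module over $\mathbb C[\tau]$, $\mathcal M$ is a finite direct sum of copies of $\mathbb C[\tau]$ and of modules $\mathbb C[\tau]/(\tau-\lambda)^e$. A free summand would give a map $\chi$ for every $\lambda\in\mathbb C$, so there is none. Each other summand gives a map $\chi$ for its own $\lambda$. Hence $\tau^e(\tau^{2^l}-1)^e$ annihilates $\mathcal M$, for some $e$ and $l$.

Applied to $v_0$, this shows that $\phi$ agrees with a polynomial $\pi$ on all large multiples of $2^l$. So $2^j\phi(2^j)=2^j\pi(2^j)$ for large $j$. By \eqref{eq:seq}, the left-hand side is a polynomial in $j\in\mathbb Z$. Comparing growth gives $\pi=0$. The polynomial $j\mapsto2^j\phi(2^j)$ therefore vanishes identically, and $j=0$ gives $\phi(1)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rnn}]
Add the constant $1/2$ to the closed family $\cS$, so that affine combinations become linear ones. Let $\zeta$ be the vector with entries $z_i$, $\log s(z)$ and $\log(1-s(z))$, for $s\in\cS$. Along any solution of \eqref{eq:deep}, each entry of $\dot\zeta$ is a fixed linear combination of the products $\mathbf 1_\alpha(u)\,s(z)$.

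Fix $\alpha$ and put $\nu=K-1$. For each $\beta\in\U\setminus\{\alpha\}$ choose an affine function $\lambda_\beta$ on $\R^m$ with $\lambda_\beta(\beta)=0$ and $\lambda_\beta(\alpha)=\log2$. For $a\in\R$ and $u\in\U$,
\[
\sum_{J\subset\U\setminus\{\alpha\}}(-1)^{\nu-|J|}\,S\Big(a+\sum_{\beta\in J}\lambda_\beta(u)\Big)=\mathbf 1_\alpha(u)\,(\Delta^\nu S)(a).
\]
Indeed, for $u=\alpha$ this is the expansion of $\Delta^\nu$. For $u=\beta\neq\alpha$, the contributions of $J$ and $J\cup\{\beta\}$ cancel, where $\beta\notin J$.

By Lemma~\ref{lem:diff}, each product $\mathbf 1_\alpha(u)s(z)$ is therefore a linear combination of logistic functions of affine functions of $(\zeta,u)$. Their number depends only on $K$. Since $S(a)=\tanh(\frac12\log3)+\frac12\tanh\frac a2$, we obtain
\begin{equation}\label{eq:shallow}
\dot\zeta=W\tanh(V\zeta+B_0u+\theta).
\end{equation}
Here $W,V,B_0,\theta$ do not depend on $z_0$ or $u$, and $V$ has $O(n)$ rows for fixed $K$.

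Now consider the RNN with state $(x',x'',x''')$ given by
\begin{equation}\label{eq:final}
\begin{aligned}
\dot x'&=\tanh(VWx'+x''+B_0u),&\quad x'(0)&=0,\\
\dot x''&=\tanh0=0,& x''(0)&=V\zeta(0)+\theta,\\
\dot x'''&=\tanh0=0,& x'''(0)&=z_0 .
\end{aligned}
\end{equation}
The function $\zeta(0)+Wx'(t)$ solves the globally Lipschitz equation \eqref{eq:shallow}, so it equals $\zeta(t)$. Hence $z=x'''+W_zx'$, where $W_z$ consists of the rows of $W$ that correspond to $z$. This defines $H$. The initial state in \eqref{eq:final} is an analytic function $\iota(z_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
We follow the construction. For each function we store its value at $z=0$ and the coefficients of the identities in which it occurs. Families are indexed lists, so no test for equality of functions is needed. We check that all stored numbers are rational, have polynomial length, and are computed in polynomial time.

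In Step~1 of Lemma~\ref{lem:depth}, the constants $c$ and the values of the nodes are obtained by additions and multiplications along a formula. Their lengths are thus polynomial in the length of the formula. Each remaining value is obtained from these, and from the fixed data of $\cS_{\rm trig}$, by $O(1)$ operations.

The path sums of Step~2 and the identities of Step~3 are computed by recursion along the graph. There are at most exponentially many paths, and a path uses each edge at most once. So the product of the denominators of the edge weights is a common denominator in these recursions, and all lengths are polynomial. Lemma~\ref{lem:part} requires only sums, quotients and the expansion of polynomials of degree at most $4$.

In Lemma~\ref{lem:products}, the numbers $k=7$ and $M=144$ are constants. Each new value is obtained from the $s_i(0)$ by $O(1)$ operations. The linear relations come from polarization, partial fractions, and the displayed identities for $\rho T/P$. All of these are explicit and have rational coefficients.

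In Lemma~\ref{lem:rnn}, the identity of Lemma~\ref{lem:diff} is fixed because $K$ is fixed. Take $\lambda_\beta(u)=\langle\alpha,u\rangle\log2$. Then $V$ and $W$ are rational, and so are the recurrent and output matrices of \eqref{eq:final}. The initial output is zero. For each input value, the initial argument of each neuron is $\frac12\log w$, for a positive rational $w$ computed by $O(1)$ operations from the stored values. Its activation is the rational number $(w-1)/(w+1)$.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Problem (iii) is a special case of (ii), and \eqref{eq:poly} reduces (ii) to (i). We reduce (i) to (iii).

Call an analytic system $(f,h,\xi_0)$ \emph{null} if it is equivalent to a system with zero output. Taylor expansion in the lengths of the constant pieces of the input shows that this holds if and only if all iterated Lie derivatives of $h$, including $h$ itself, vanish at $\xi_0$. Equivalently, the components of $h$ lie in a proper ideal of the ring of analytic germs at $\xi_0$ which is stable under all $f_\alpha$. This condition is preserved by analytic changes of coordinates. It is also preserved when $h$ or the $f_\alpha$ are multiplied by scalar functions that do not vanish at $\xi_0$.

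Given two rational systems, run them in parallel and take the difference of their outputs. The resulting system is null if and only if they are equivalent. Multiply its vector fields and its output by the product of all denominators. We obtain a polynomial system $(f,h,\xi_0)$. Its entries, left unexpanded, are formulas of polynomial length.

Substitute $\xi=\xi_0+\tanh z$, and multiply the vector fields by $\prod_j(1-\tanh^2z_j)$. Replace the output by its integral, which does not affect being null. This gives
\[
\dot z_i=\sum_{\alpha\in\U}\langle\alpha,u\rangle\,f_{\alpha,i}(\xi_0+\tanh z)\prod_{j\neq i}(1-\tanh^2z_j),\qquad\dot y=h(\xi_0+\tanh z),
\]
with $z(0)=0$ and $y(0)=0$. This system, with state $(z,y)$ and output $y$, satisfies the hypotheses of Lemma~\ref{lem:eff}. The RNN given by that lemma realizes the zero map if and only if the two rational systems are equivalent.
\end{proof}

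\begin{proof}[Proof of Theorem~\ref{thm:min}]
The first inequality follows from Theorem~\ref{thm:main}. The third holds because a sine RNN with $n$ neurons is a deep RNN of size $O(n(n+m))$.

For the second, take a tanh RNN with $n$ neurons and put $\varphi_{\alpha,j}=\arcsin\upsilon_{\alpha,j}$. By \eqref{eq:poly},
\[
\dot x_j=\sum_\beta\mathbf 1_\beta(u)\sin\varphi_{\beta,j},\qquad
\dot\varphi_{\alpha,j}=\sum_{\beta,l}a_{jl}\,\mathbf 1_\beta(u)\cos\varphi_{\alpha,j}\,\sin\varphi_{\beta,l}.
\]
On $\U$ we have $\mathbf 1_\beta(u)=\prod_{\gamma\neq\beta}\sin\lambda_{\beta\gamma}(u)$, where $\lambda_{\beta\gamma}$ is affine, vanishes at $\gamma$, and equals $\pi/2$ at $\beta$. A product of at most $K+1$ sines or cosines of affine functions is a linear combination of at most $2^K$ sines of affine functions. So $\zeta=(x,\varphi)$ satisfies \eqref{eq:shallow} with $\sin$ in place of $\tanh$, and with $O(n^2)$ units for fixed $K$. Since $\sin0=0$, construction \eqref{eq:final} turns this equation into a sine RNN with $O(n^2)$ neurons.
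\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The \textsc{Partition} problem asks, for positive integers $a_1,\dots,a_l$ written in binary, whether $\sum_i\epsilon_ia_i=0$ for some $\epsilon\in\{1,-1\}^l$. It is NP-complete \cite{GJ}. We use Plaisted's encoding of it by a product of cosines, also recorded in \cite{GJ}. By Lemma~\ref{lem:eff}, we can compute in polynomial time an RNN with rational data whose output is that of
\[
\dot z_i=a_i,\qquad\dot y=\prod_{i=1}^l\cos z_i,\qquad z(0)=0,\quad y(0)=0 .
\]
Here $\dot y(t)=2^{-l}\sum_\epsilon\cos(t\sum_i\epsilon_ia_i)$ is a non-constant trigonometric polynomial. Its constant coefficient $c$ is non-zero exactly when a partition exists, and $y(t)-ct$ is a trigonometric polynomial.

If $c=0$, then $\mathcal A_{obs}(p)$ lies in $\R[\cos t,\sin t]$ and contains a non-constant function. So its transcendence degree is $1$. If $c\neq0$, it lies in $\R[t,\cos t,\sin t]$, so the degree is at most $2$. Suppose in this case that $G(y,\dot y)=0$ for a polynomial $G$. Evaluating at $t+2\pi j$, $j\geq0$, shows that $G(\cdot,\dot y(t))$ has infinitely many roots, for every $t$. As $\dot y$ takes infinitely many values, $G=0$. So the degree is $2$.
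\end{proof}

\end{document}
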